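\documentclass[twoside,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bfi}{\bfseries\itshape}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Zm}{\mathbb{Z}_-}
\newcommand{\HH}{\mathcal{H}^{RC}}
\newcommand{\FF}{\mathcal{F}^{RC}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\Dn}{\overline{\Delta}_n}

\allowdisplaybreaks

\title{A Short Proof of the Risk Bounds for Reservoir Computing}
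\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the high-probability risk bounds obtained by Gonon, Grigoryeva, and Ortega for reservoir systems trained on one trajectory of a causal Bernoulli shift. Two observations carry the argument. When the loss is averaged over all the innovations outside a finite window, Jensen's inequality reduces the problem to independent samples. When the signals are Lipschitz functions of the innovations, the worst-case gap between training error and risk is Lipschitz for a single weighted norm, which handles bounded and unbounded innovations together. All four bounds of the original theorem follow, with their explicit constants and with no lower bound on the sample size. The one exception is a constant that has to be enlarged for very short samples, where an example shows that the original value fails.
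\end{abstract}

\section{Introduction}

Reservoir computing (RC) learns a relation between two time series by feeding the input into a state-space system and fitting a static readout to its states \citep{Maass2002,Jaeger2004}. Several families of such systems are universal approximators (see for example \citealp{GO2018}). Approximation results leave open how far the training error of a reservoir can be from its {\bfi risk}, that is, from its expected loss on new data.

For independent observations this gap is controlled by the {\bfi Rademacher complexity} of the hypothesis class \citep{Bartlett2002}, and blocking arguments extend the control to mixing sequences \citep{Yu1994,Mohri2008}. Since common time series models can fail to be mixing, \citet{GGO} worked with {\bfi causal Bernoulli shifts} instead. Their main result, Theorem~14, gives four explicit high-probability bounds under three types of weak dependence. (We refer to that paper as GGO and use the numbering of its arXiv version of October 2019.) These bounds have since been applied to quantum reservoirs \citep{Chmielewski2025} and to tensor network reservoirs \citep{Sasaki2026}. We know of no proof other than the original one.

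That proof goes through seven auxiliary results, apart from measurability. It first exchanges the training error for an idealized one with infinite history (Lemma~18 and Proposition~5). It then cuts the sample into blocks and a remainder, couples a ghost trajectory to each block, and runs symmetrization and contraction twice, without and with absolute values (Proposition~6 and Corollary~8). Finally, it proves three concentration results, comparing along the way the risks and the training errors of the original and of truncated signals (Propositions~19 and~20, and Corollary~21).

This paper contributes {\it a proof of the whole theorem from one elementary lemma and two short propositions, both of which concern the observed training error directly}. The first proposition replaces each loss by its mean given the last $\tau$ innovations. This single substitution accounts for the dependence and for the missing past, so that there is no idealized training error, no remainder block, and no family of coupled trajectories. The two-sided bound comes from the one-sided ones, because the class contains the zero functional. The second proposition shows that the worst-case gap is Lipschitz in the innovations, with weights that sum to one and never exceed $1/n$. Concentration, the effect of the remote past, and the cost of truncation are all read off from that inequality. The only learning-theoretic results we quote are symmetrization, contraction, and McDiarmid's inequality, all for independent variables.

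The ingredients have a history. From GGO we keep the state estimate in Lemma~\ref{lem:state}, the error term $a_\tau$, the order of magnitude of $\tau$, the use of McDiarmid's inequality on the innovations, and the truncation level $\Phi^{-1}(n)$. Conditioning on a window of innovations is the classical $m$-dependent approximation \citep[Section~21]{Billingsley1968}; see \citet{Phandoidaen2022} for empirical processes of Bernoulli shifts. Splitting an $m$-dependent sum into independent subsums goes back to \citet{Hoeffding1963}. It was developed by \citet{Janson2004} and combined with Rademacher complexities by \citet{Usunier2005}; \citet{Zhang2022} survey this work. Comparing a supremum with the value at a fixed point is standard in the theory of stochastic processes, and a version of McDiarmid's inequality for countably many variables appears in \citet{Kirsch2017}. What we add is the way in which these devices are combined.

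\medskip
The text has four further parts:
\begin{itemize}
\item Section~\ref{sec:prelim} fixes the notation and recalls what a reservoir system is.
\item Section~\ref{sec:learning} lists the hypotheses on the signals, the reservoirs, and the loss.
\item Section~\ref{sec:main} states the reduction to independent samples and then the risk bounds. It also explains the correction needed for very short samples.
\item Section~\ref{sec:app} contains all the proofs.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\N=\{0,1,\dots\}$, $\N^+=\{1,2,\dots\}$, and $\Zm=\{\dots,-1,0\}$. The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the induced norm for matrices. The history of a sequence $\bu=(\bu_t)_{t\in\Zm}$ at time $t$ is $\bu_{\le t}:=(\dots,\bu_{t-1},\bu_t)$, again indexed by $\Zm$.

A {\bfi weighting sequence} is a strictly decreasing $w\colon\N\to(0,1]$ with $w_0=1$ and limit zero. We set
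\[
D_w:=\sup_{j\in\N}\frac{w_{j+1}}{w_j},\qquad \|w\|_1:=\sum_{j\in\N}w_j,\qquad \|\bu\|_{1,w}:=\sum_{j\in\N}w_j\|\bu_{-j}\|,
\]
and denote by $\ell^{1,w}$ the space of sequences with $\|\bu\|_{1,w}<\infty$. Throughout, $\varepsilon_1,\varepsilon_2,\dots$ are independent uniform signs that are independent of all other variables. A statement containing $\pm$ is made for each of the two signs.

\subsection{Reservoir systems and their functionals}

Let $D_N\subset\R^N$ and $D_d\subset\R^d$ contain the origin. A {\bfi reservoir map} $F\colon D_N\times D_d\to D_N$ has the {\bfi echo state property} if, for each $\bz\in(D_d)^{\Zm}$, exactly one $\bx\in(D_N)^{\Zm}$ solves
\[
\bx_t=F(\bx_{t-1},\bz_t),\qquad t\in\Zm .
\]
Its {\bfi functional} is then $H^F(\bz):=\bx_0$. By uniqueness, $\bx_t=H^F(\bz_{\le t})$ for every $t\in\Zm$.

\section{The learning problem}\label{sec:learning}

The setting is that of GGO.

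\paragraph{Input and target processes.}
Let $\bxi=((\bxi^y_t,\bxi^z_t))_{t\in\Zm}$ be i.i.d.\ {\bfi innovations} in $\R^{q_y}\times\R^{q_z}$. The input and the target are the causal Bernoulli shifts
\begin{equation}\label{eq:shift}
\bZ_t=G^z(\bxi^z_{\le t})\in D_d,\qquad \bY_t=G^y(\bxi^y_{\le t})\in\R^m,
\end{equation}
where $G^z,G^y$ are measurable and $\bZ_0,\bY_0$ are integrable. The index $I$ always ranges over $\{y,z\}$. With $\widetilde\bxi$ an independent copy of $\bxi$, the {\bfi dependence coefficients} are
\[
\theta^I(\tau):=\E\big\|G^I(\bxi^I)-G^I(\dots,\widetilde\bxi^I_{-\tau-1},\widetilde\bxi^I_{-\tau},\bxi^I_{-\tau+1},\dots,\bxi^I_0)\big\|,\qquad\tau\in\N .
\]
For $\tau=0$ all the innovations are replaced. Each part of the theorem uses one of the next three assumptions.

\begin{assumption}\label{ass:lip}
$\E\|\bxi^I_0\|<\infty$, and there are $L_I>0$ and weighting sequences $w^I$ with $D_{w^I}<1$ such that $\|G^I(\bu)-G^I(\bu')\|\le L_I\|\bu-\bu'\|_{1,w^I}$ for all $\bu,\bu'\in\ell^{1,w^I}$.
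\end{assumption}

\begin{assumption}\label{ass:geo}
There are $C_I>0$ and $\lambda_I\in(0,1)$ with $\theta^I(\tau)\le C_I\lambda_I^\tau$ for all $\tau\in\N^+$.
\end{assumption}

\begin{assumption}\label{ass:alg}
There are $C_I>0$ and $\alpha_I>0$ with $\theta^I(\tau)\le C_I\tau^{-\alpha_I}$ for all $\tau\in\N^+$.
\end{assumption}

\paragraph{Hypothesis class.}
Let $\FF$ be a nonempty class of bounded continuous reservoir maps that is separable for the supremum norm. Given $\overline{L_h},L_{h,0}>0$, we consider
\[
\HH:=\big\{WH^F+\bm a \;\big|\; F\in\FF,\ W\in\R^{m\times N},\ \bm a\in\R^m,\ \|W\|\le\overline{L_h},\ \|\bm a\|\le L_{h,0}\big\}.
\]
This class contains the zero functional. The following two assumptions are in force throughout.

\begin{assumption}\label{ass:res}
There are $r\in(0,1)$ and $L_R,M_{\mathcal F}>0$ such that each $F\in\FF$ is $r$-Lipschitz in the state and $L_R$-Lipschitz in the input, has the echo state property, and has a measurable functional with $\|H^F(\bz)\|\le M_{\mathcal F}$ for all $\bz$.
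\end{assumption}

\begin{assumption}\label{ass:rad}
There is $C_{RC}>0$ such that, for all $k\in\N^+$ and independent copies $\bZ^{(1)},\dots,\bZ^{(k)}$ of $\bZ$,
\[
\mathcal R_k(\HH):=\frac1k\,\E\sup_{H\in\HH}\Big\|\sum_{j=1}^k\varepsilon_jH(\bZ^{(j)})\Big\|\le\frac{C_{RC}}{\sqrt k}.
\]
\end{assumption}

\paragraph{Loss function, risk, and training error.}
The loss is $L(\bx,\by)=\sum_{i=1}^mf_i(x_i-y_i)$, where each $f_i$ is $(L_L/\sqrt m)$-Lipschitz and vanishes at zero. By the Cauchy--Schwarz inequality, $L$ is $L_L$-Lipschitz in each argument. The sample is observed at the times $T_n:=\{-n+1,\dots,0\}$, and the unobserved inputs are set to zero: $\bZ_t^{-n+1}:=(\dots,\mathbf 0,\mathbf 0,\bZ_{-n+1},\dots,\bZ_t)$. The risk and the {\bfi training error} are
\[
R(H):=\E\,L(H(\bZ),\bY_0),\qquad \widehat R_n(H):=\frac1n\sum_{t\in T_n}L(H(\bZ_t^{-n+1}),\bY_t).
\]
The quantity to be bounded is
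\[
\Dn:=\sup_{H\in\HH}|\widehat R_n(H)-R(H)|=\max(\Gamma^+,\Gamma^-),\qquad \Gamma^\pm:=\sup_{H\in\HH}\pm\big(\widehat R_n(H)-R(H)\big).
\]

\section{Main Results}\label{sec:main}

We use the abbreviations
\begin{gather*}
c_0:=2L_L\overline{L_h}M_{\mathcal F},\qquad c_1:=L_L\overline{L_h}L_R,\qquad \kappa:=2\sqrt m\,L_LC_{RC},\qquad \sigma:=L_L\big(\E\|\bY_0\|^2\big)^{1/2},\\
C_0:=\frac{c_0r}{1-r},\qquad \beta_n:=\frac{(1-r^n)C_0}{n},\qquad a_\tau:=c_0r^\tau+c_1\sum_{l=0}^{\tau-1}r^l\theta^z(\tau-l)+L_L\theta^y(\tau).
\end{gather*}

\subsection{Bounds in expectation}

The first result says that, up to an error of mean $\beta_n+a_\tau$, the sample is as good as $n/\tau$ independent observations. It needs none of Assumptions~\ref{ass:lip}--\ref{ass:alg}, and $\tau$ may be zero or larger than $n$.

\begin{proposition}\label{prop:window}
For all $n\in\N^+$ and $\tau\in\N$ there are a random variable $A\ge0$ with $\E A=a_\tau$ and a process $(S(H))_{H\in\HH}$ such that
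\begin{align}
\sup_H|\widehat R_n(H)-R(H)-S(H)|&\le\beta_n+A\quad\text{a.s.},\label{eq:approx}\\
\E\sup_H\pm S(H)&\le\kappa\sqrt{\tau/n},\label{eq:one}\\
\E\sup_H|S(H)|&\le(2\kappa+\sigma)\sqrt{\tau/n}\quad\text{if }\sigma<\infty.\label{eq:two}
\end{align}
\end{proposition}

\subsection{High-probability risk bounds}

We state Theorem~14 of GGO with its original constants. Let $M:=L_L(\overline{L_h}M_{\mathcal F}+L_{h,0})+\E|L(\mathbf 0,\bY_0)|$. Given $\lambda\in(0,1)$ and $C_y,C_z$, set $\Lambda:=\log(1/\lambda)$ and
\begin{gather*}
C_1:=\frac{c_0+L_LC_y}{\lambda},\qquad C_2:=\frac{2M}{\Lambda}+\frac{c_1C_z}{\lambda\Lambda},\qquad C_3:=\frac{\kappa}{\sqrt\Lambda},\qquad C_{3,abs}:=\frac{2\kappa+4\sigma}{\sqrt\Lambda},\\
e_n(C):=\frac{C_1}{n}+\frac{C_2\log n}{n}+C\sqrt{\frac{\log n}{n}} .
\end{gather*}
Under Assumption~\ref{ass:lip} we also set
\[
K_z:=\frac{c_1L_z\|w^z\|_1}{1-r},\qquad K_y:=L_LL_y\|w^y\|_1,\qquad K:=K_y+K_z ;
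\]
GGO write $C^{mom}_I$ for $K_I$. In parts (ii) and (iii) we suppose that $\sigma<\infty$, since the constants are infinite otherwise.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:res} and~\ref{ass:rad} hold, and let $n\in\N^+$ and $\delta\in(0,1)$. Each of the bounds below holds with probability at least $1-\delta$.
\begin{description}
\item[(i)] Under Assumption~\ref{ass:lip}, take $\lambda:=\max(r,D_{w^y},D_{w^z})$ and $C_I:=2L_I\E\|\bxi^I_0\|/(1-D_{w^I})$.
\begin{description}
\item[(a)] If $\|\bxi_t\|\le\overline M$ for all $t$, then, with $C_{bd}:=C_0+2\overline MK$,
\[
\Dn\le\beta_n+e_n(C_3)+C_{bd}\sqrt{\frac{\log(4/\delta)}{2n}} .
\]
\item[(b)] Let $\Phi(x)=x^p$ with $p>1$, or $\Phi(x)=e^x-1$. If $\E[\Phi(u\|\bxi_0\|)^2]<\infty$ for all $u>0$, then
\[
\Dn\le\beta_n+e_n(C_3)+B_\Phi(n,\delta),
\]
where
\begin{align*}
B_\Phi(n,\delta)&:=5\max\bigg\{\big(C_0+2K\Phi^{-1}(n)\big)\sqrt{\frac{\log(8/\delta)}{2n}},\ \Phi^{-1}\Big(\frac{2C_\Phi}{\delta\sqrt n}\Big)\bigg\},\\
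C_\Phi&:=\sum_I\E\big[\Phi(2K_I\|\bxi_0^I\|)^2\big]^{1/2}\,\E\big[\Phi(\|\bxi_0^I\|)\big]^{1/2}.
\end{align*}
\end{description}
\item[(ii)] Under Assumption~\ref{ass:geo}, take $\lambda:=\max(r,\lambda_y,\lambda_z)$. If $n<1/\lambda$, choose $C_y\ge\theta^y(0)$. Then
\[
\Dn\le\beta_n+\frac2\delta\,e_n(C_{3,abs}).
\]
\item[(iii)] Under Assumption~\ref{ass:alg}, take $\alpha:=\min(\alpha_y,\alpha_z)$ and $\rho_n:=n^{-1/(2+\alpha^{-1})}$. Then
\[
\Dn\le\beta_n+\frac2\delta\big(C_{1,abs}\,\rho_n+2M\rho_n^2\big),
\]
where $C_{1,abs}:=c_0Q+c_1C_zC_\alpha+L_LC_y+2\kappa+4\sigma$,
\[
Q:=\max_{j\in\N^+}j^{\alpha_z}r^{j/4}\quad(\text{this is $r^{-\gamma_\alpha}$ in GGO}),\qquad C_\alpha:=\frac{\max(2^{\alpha_z},Q)}{1-\sqrt r}.
\]
\end{description}
\end{theorem}

\begin{remark}
The condition $\log n<n\Lambda$, which GGO impose in (i) and (ii), is not needed. The proof also gives smaller constants. One may replace $M$ by $0$, $4\sigma$ by $\sigma$, $C_{bd}$ by $2\overline MK$, and $B_\Phi$ by $\frac35B_\Phi$. The factor $2/\delta$ may be replaced by $1/\delta$ in (ii) and by $\sqrt2/\delta$ in (iii).
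\end{remark}

\begin{remark}
The choice $C_y\ge\theta^y(0)$ in (ii) is not made in GGO. It is always available, because $\theta^y(0)\le2\E\|\bY_0\|$ and Assumption~\ref{ass:geo} survives an increase of $C_y$. It therefore leaves intact their assertion that suitable constants exist.

Without it the explicit bound is false. Take $m=d=N=1$, $\bZ\equiv0$, $\FF=\{0\}$, $L(x,y)=|x-y|$, and $\bY_t=\bxi_t^y$ uniform on $\{0,1\}$. The assumptions hold with $L_L=L_R=\overline{L_h}=L_{h,0}=C_{RC}=1$, $r=\lambda_y=\lambda_z=1/2$, and $M_{\mathcal F}=C_y=C_z=1/100$. For $n=1$, which GGO allow, and $\delta=1/2$, the bound in (ii) equals $1/4$. But $H=0$ shows that $\overline\Delta_1\ge|\bY_0-1/2|=1/2$.
\end{remark}

\section{Appendices}\label{sec:app}

\subsection{Preliminary results}

We quote three facts about independent variables. The first two are Lemmas~26.2 and~26.9 in \citet{SSBD2014}, and the third is due to \citet{McDiarmid1989}.
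\begin{description}
\item[Symmetrization.] For i.i.d.\ $X_1,\dots,X_k$ and a countable class of functions $g$ with an integrable envelope, $\E\sup_g\pm\sum_j(g(X_j)-\E g(X_j))\le2\,\E\sup_g\sum_j\varepsilon_jg(X_j)$.
\item[Contraction.] If $T\subset\R^k$ is bounded and $\phi_1,\dots,\phi_k\colon\R\to\R$ are $c$-Lipschitz, then $\E\sup_{x\in T}\sum_j\varepsilon_j\phi_j(x_j)\le c\,\E\sup_{x\in T}\sum_j\varepsilon_jx_j$.
\item[McDiarmid's inequality.] Let $f$ be a measurable function of finitely many independent variables that changes by at most $d_j$ when only the $j$th one is changed. Then $\Pp(f-\E f>\eta)\le\exp(-2\eta^2/\sum_jd_j^2)$ for $\eta>0$.
\end{description}

The recursion for the states gives $\|H^F-H^{F'}\|_\infty\le\|F-F'\|_\infty/(1-r)$, so $\HH$ is separable for the supremum norm. Every quantity below is continuous in $H$ for that norm. Suprema over $H$ can thus be taken over a countable subclass containing $0$, and they are measurable.

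\begin{lemma}\label{lem:state}
For all $H\in\HH$, $\bz,\bz'\in(D_d)^{\Zm}$, $\by,\by'\in\R^m$, and $j\in\N$,
\[
|L(H(\bz),\by)-L(H(\bz'),\by')|\le c_0r^j+c_1\sum_{l=0}^{j-1}r^l\|\bz_{-l}-\bz'_{-l}\|+L_L\|\by-\by'\|.
\]
\end{lemma}

\begin{proof}
The states satisfy $\|\bx_t-\bx'_t\|\le r\|\bx_{t-1}-\bx'_{t-1}\|+L_R\|\bz_t-\bz'_t\|$. Iterate $j$ times from $t=0$, use $\|\bx_{-j}-\bx'_{-j}\|\le2M_{\mathcal F}$, and apply the Lipschitz bounds for the readout and the loss.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:window}}

Write $L(H(\bZ),\bY_0)=\ell_H(\bxi)$ as a function of the innovations. These functions have the integrable envelope $L_L(\overline{L_h}M_{\mathcal F}+L_{h,0}+\|\bY_0\|)$. Let $\bv_t:=(\bxi_{t-\tau+1},\dots,\bxi_t)$ be the window of the last $\tau$ innovations at time $t$. For a window $\bv$, let $(\widetilde\bxi,\bv)$ be the sequence obtained by appending $\bv$ to $\widetilde\bxi$. Define
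\[
g_H(\bv):=\E\,\ell_H(\widetilde\bxi,\bv),\qquad S(H):=\frac1n\sum_{t\in T_n}\big(g_H(\bv_t)-R(H)\big).
\]
Since $(\widetilde\bxi,\bv_t)$ has the law of $\bxi$, we have $\E g_H(\bv_t)=R(H)$.

\medskip
\noindent{\bf Proof of \eqref{eq:approx}.} Fix $t\in T_n$, and let $\bZ',\bY'$ be the signals generated by $(\widetilde\bxi,\bv_t)$ through \eqref{eq:shift}. The last $n+t$ entries of $\bZ_t^{-n+1}$ are true inputs. Hence Lemma~\ref{lem:state} with $j=\min(\tau,n+t)$ gives, for every $H$,
\begin{gather*}
\big|L(H(\bZ_t^{-n+1}),\bY_t)-\ell_H(\widetilde\bxi,\bv_t)\big|\le c_0r^{n+t}+A_t,\\
A_t:=c_0r^\tau+c_1\sum_{l=0}^{\tau-1}r^l\|\bZ_{t-l}-\bZ'_{-l}\|+L_L\|\bY_t-\bY_0'\|.
\end{gather*}
The variables $\bZ_{t-l}$ and $\bZ'_{-l}$ share their last $\tau-l$ innovations and have independent earlier ones. The same holds for $\bY_t$ and $\bY'_0$ with $\tau$ innovations. Thus $\E A_t=a_\tau$. Now integrate out $\widetilde\bxi$ and average over $t$. Since $\frac1n\sum_{t\in T_n}c_0r^{n+t}=\beta_n$, we obtain \eqref{eq:approx} with $A:=\frac1n\sum_{t\in T_n}\E[A_t\mid\bxi]$.

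\medskip
\noindent{\bf Proof of \eqref{eq:one}.} If $\tau=0$, then $g_H=R(H)$ and $S=0$. Otherwise, split $T_n$ into its residue classes modulo $\tau$, and let $J$ be a class with $k\ge1$ elements. The windows $\bv_t$, $t\in J$, do not overlap. They therefore have the joint law of the final windows of $k$ independent copies $\bxi^{(1)},\dots,\bxi^{(k)}$ of $\bxi$. Given those final windows, the conditional mean of $\ell_H(\bxi^{(j)})$ is $g_H$ evaluated at the $j$th one. Jensen's inequality, symmetrization, and contraction give, in this order,
\begin{align*}
\E\sup_H\pm\sum_{t\in J}\big(g_H(\bv_t)-R(H)\big)
&\le\E\sup_H\pm\sum_{j=1}^k\big(\ell_H(\bxi^{(j)})-R(H)\big)\\
&\le2\sum_{i=1}^m\E\sup_H\sum_{j=1}^k\varepsilon_jf_i\big(H_i(\bZ^{(j)})-Y^{(j)}_{0,i}\big)\\
&\le\frac{2L_L}{\sqrt m}\sum_{i=1}^m\E\sup_H\sum_{j=1}^k\varepsilon_jH_i(\bZ^{(j)})\ \le\ \kappa\sqrt k .
\end{align*}
Here $\bZ^{(j)},\bY^{(j)}$ are generated by $\bxi^{(j)}$, contraction is applied conditionally on them, and the last step is Assumption~\ref{ass:rad}. Summing over the classes proves \eqref{eq:one}, because $\sum_J\sqrt{|J|}\le\sqrt{\tau n}$ by the Cauchy--Schwarz inequality.

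\medskip
\noindent{\bf Proof of \eqref{eq:two}.} Since $0\in\HH$,
\[
\sup_H|S(H)|\le\sup_HS(H)+\sup_H(-S(H))+|S(0)|.
\]
Moreover, $\operatorname{Var}g_0(\bv_t)\le\E[\ell_0(\bxi)^2]\le\sigma^2$. By independence, a class $J$ contributes at most $\sigma\sqrt{|J|}/n$ to $\E|S(0)|$. Hence $\E|S(0)|\le\sigma\sqrt{\tau/n}$, and \eqref{eq:two} follows from \eqref{eq:one}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection{A concentration inequality}

Under Assumption~\ref{ass:lip}, define for $s\in\Zm$ the weights
\begin{equation}\label{eq:p}
p^I_s:=\frac{1}{n\|w^I\|_1}\sum_{t\in T_n,\ t\ge s}w^I_{t-s},\qquad\text{which satisfy}\qquad \sum_{s\in\Zm}p^I_s=1,\qquad 0\le p^I_s\le\frac1n .
\end{equation}

\begin{proposition}\label{prop:conc}
Let Assumption~\ref{ass:lip} hold, let $b>0$, and set $U:=\sum_I\sum_{s\in\Zm}K_Ip^I_s\|\bxi^I_s\|\mathbf 1_{\{\|\bxi^I_s\|>b\}}$. With probability at least $1-\delta/2$,
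\[
\Dn\le\max(\E\Gamma^+,\E\Gamma^-)+2bK\sqrt{\frac{\log(4/\delta)}{2n}}+U+\E U .
\]
\end{proposition}

\begin{proof}
Regard $\Gamma^\pm$ as a function of the innovation sequence, with the numbers $R(H)$ held fixed. Consider sequences $\bu$ such that $\bu^I_{\le t}\in\ell^{1,w^I}$ for all $t$ and $I$. These include all bounded sequences and, almost surely, $\bxi$. Let $\bu,\bu'$ be two of them, with signals $(\bz,\by)$ and $(\bz',\by')$. Apply Lemma~\ref{lem:state} to the zero-padded histories, let $j\to\infty$, and average over $t$. Together with Assumption~\ref{ass:lip}, this gives
\begin{align}
|\Gamma^\pm(\bu)-\Gamma^\pm(\bu')|&\le\frac1n\sum_{t\in T_n}\Big(\frac{c_1}{1-r}\|\bz_t-\bz'_t\|+L_L\|\by_t-\by'_t\|\Big)\notag\\
&\le\sum_I\sum_{s\in\Zm}K_Ip^I_s\,\|(\bu-\bu')^I_s\|.\label{eq:lip}
\end{align}

Let $\bm\zeta^I_s:=\bxi^I_s\mathbf 1_{\{\|\bxi^I_s\|\le b\}}$. By \eqref{eq:lip} we have $|\Gamma^\pm(\bxi)-\Gamma^\pm(\bm\zeta)|\le U$, and so
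\[
\Gamma^\pm(\bxi)-\E\Gamma^\pm(\bxi)\le\Gamma^\pm(\bm\zeta)-\E\Gamma^\pm(\bm\zeta)+U+\E U .
\]
Again by \eqref{eq:lip}, changing $\bm\zeta_s$ changes $\Gamma^\pm(\bm\zeta)$ by at most $d_s:=2b\sum_IK_Ip^I_s$. Choose $s_0$ with $\sum_{s\le s_0}d_s\le2bK/n$, and treat $\bm\zeta_{\le s_0}$ as one variable, whose difference bound is this sum. We now have finitely many independent variables. By \eqref{eq:p}, their difference bounds are at most $2bK/n$ and add up to $2bK$, so their squares add up to at most $(2bK)^2/n$. By McDiarmid's inequality, $\Gamma^\pm(\bm\zeta)-\E\Gamma^\pm(\bm\zeta)$ exceeds $2bK\sqrt{\log(4/\delta)/(2n)}$ with probability at most $\delta/4$ for each sign.
\end{proof}

\subsubsection{Proof of the four bounds}

{\bf The window in parts (i) and (ii).} Under Assumption~\ref{ass:lip} we have $w^I_j\le D_{w^I}^j$, and therefore
\[
\theta^I(\tau)\le2L_I\E\|\bxi^I_0\|\sum_{j\ge\tau}w^I_j\le C_I\lambda^\tau\qquad\text{for all }\tau\in\N .
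\]
Under Assumption~\ref{ass:geo} the bound $\theta^I(\tau)\le C_I\lambda^\tau$ holds for $\tau\ge1$. In both cases take $\tau:=\lfloor\log(n)/\Lambda\rfloor$. This is zero only if $n<1/\lambda$, and then $\theta^y(0)\le C_y$. Since $\lambda^\tau\le1/(\lambda n)$,
\begin{equation}\label{eq:geo}
a_\tau\le\lambda^\tau(c_0+L_LC_y+\tau c_1C_z)\le\frac{C_1}{n}+\frac{C_2\log n}{n},\qquad \sqrt{\frac\tau n}\le\sqrt{\frac{\log n}{\Lambda n}} .
\end{equation}

\medskip
\noindent{\bf Part (i).} By \eqref{eq:approx}, \eqref{eq:one}, and \eqref{eq:geo}, $\E\Gamma^\pm\le\beta_n+e_n(C_3)$. For (a), apply Proposition~\ref{prop:conc} with $b=\overline M$, so that $U=0$.

For (b), apply it with $b=\Phi^{-1}(n)$. The numbers $p^I_s/2$ sum to one over $I$ and $s$, and $\Pp(\|\bxi_0^I\|>b)\le\E\Phi(\|\bxi^I_0\|)/n$. Convexity of $\Phi$ and the Cauchy--Schwarz inequality give
\[
\Phi(\E U)\le\E\Phi(U)\le\frac12\sum_I\E\Big[\Phi(2K_I\|\bxi^I_0\|)\mathbf 1_{\{\|\bxi^I_0\|>b\}}\Big]\le\frac{C_\Phi}{2\sqrt n}.
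\]
Put $x:=\Phi^{-1}(C_\Phi/(\delta\sqrt n))$. Then $\E U\le x$, and $\Pp(U>x)\le\delta/2$ by Markov's inequality. Thus, with probability at least $1-\delta$,
\[
\Dn-\beta_n-e_n(C_3)\le2K\Phi^{-1}(n)\sqrt{\frac{\log(4/\delta)}{2n}}+2x\le\tfrac35B_\Phi(n,\delta).
\]

\medskip
\noindent{\bf Part (ii).} By \eqref{eq:approx}, $\Dn\le\beta_n+A+\sup_H|S(H)|$. Markov's inequality and \eqref{eq:two} show that, for any fixed $\tau$ and with probability at least $1-\delta$,
\begin{equation}\label{eq:markov}
\Dn\le\beta_n+\frac1\delta\Big(a_\tau+(2\kappa+\sigma)\sqrt{\tau/n}\Big).
\end{equation}
Now insert \eqref{eq:geo}.

\medskip
\noindent{\bf Part (iii).} For $0\le l<\tau$ we have $\tau\le(l+1)(\tau-l)$. Also $r^{l/2}(l+1)^{\alpha_z}\le\max(1,Q)$, because $l/2\ge(l+1)/4$ for $l\ge1$. Hence
\[
\sum_{l=0}^{\tau-1}r^l(\tau-l)^{-\alpha_z}\le\tau^{-\alpha_z}\sum_{l\ge0}r^l(l+1)^{\alpha_z}\le C_\alpha\tau^{-\alpha_z}.
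\]
Since $r^\tau\le Q\tau^{-\alpha_z}$, it follows that $a_\tau\le(c_0Q+c_1C_zC_\alpha+L_LC_y)\tau^{-\alpha}$. Take $\tau:=\lceil n^{1/(2\alpha+1)}\rceil$. Then $\tau^{-\alpha}\le\rho_n$ and $\sqrt{\tau/n}\le\sqrt2\,\rho_n$, so \eqref{eq:markov} gives $\Dn\le\beta_n+\sqrt2\,C_{1,abs}\,\rho_n/\delta$ with probability at least $1-\delta$. \hfill$\blacksquare$

\end{document}
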